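# Approximating the Optimal Robust Accuracy of Many Gaussian Classes Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian classes with a shared covariance matrix, the Bayes classifier is linear. For two equally likely classes, so is the optimal robust classifier. We show that the robust problem changes completely when the number of classes is part of the input. Given the means and the shared covariance, it is NEXP-complete to decide whether the best deterministic classifier has $\ell_\infty$-robust accuracy at least 24.9% or at most 12.6%. Approximating this accuracy within any constant factor is NEXP-hard. The same holds for $\ell_2$ attacks if the covariance may depend on the class. It follows, without any complexity assumption, that no deterministic polynomial-time algorithm approximates the optimal robust accuracy of these models. Unless NEXP = PSPACE, polynomial-size ReLU networks cannot always reach a constant fraction of it. We then consider $\ell_\infty$ attacks on classes with independent, finitely supported coordinates. With many classes, a constant gap is again NEXP-hard. With two classes, we construct an optimal robust classifier in polynomial time.

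## 1 Introduction

A classifier is robust at an input if it outputs the correct label under every perturbation of norm at most $\epsilon$. When robust training fails at a large $\epsilon$, either the optimizer has missed a good classifier or no good classifier exists. To separate these explanations, Shaeiri, Nobahari and Rohban (2020) studied the *optimal robust classifier*, the best one available to someone who knows the distribution exactly. They proved that finding it is NP-hard for distributions listed point by point, and they derived it for two-class Gaussian and Bernoulli models. They then asked which properties of a distribution make the problem tractable.

The natural candidates are the properties that make ordinary classification easy: Gaussian classes, a shared covariance, or independent coordinates. Each of them reduces the Bayes classifier to a short formula. This leads to our question:

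*How hard can robust classification be on the textbook models of ordinary classification?*

In Section 4, we show that it can be as hard as any problem in nondeterministic exponential time (NEXP). This happens with one Gaussian per class, a shared covariance and an $\ell_\infty$ attack, which is the model of linear discriminant analysis. The gap is large, about $1/4$ against $1/8$, and its ratio can be made any constant. Since P $\ne$ NEXP is a theorem, the resulting lower bound for deterministic algorithms is unconditional.

The result also concerns the existence of small robust models, whatever the cost of training them. Unless NEXP = PSPACE, there are Gaussian models on which a linear classifier is almost perfect on clean data, while every polynomial-size ReLU network is far from the optimal robust accuracy.

We next turn to independent, finitely supported coordinates under $\ell_\infty$ attacks. Independence suffices for an efficient optimal classifier when there are two classes, and it does not suffice when there are many.

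Our hardness results are worst-case statements about deterministic classifiers. The dimension grows with the input, as does the number of classes or mixture components. The covariances have polynomial condition number but are not isotropic. Section 3 explains the reduction, and Appendix A contains the proofs.

## 2 Related Work

Optimal robust classifiers are known for a few Gaussian models. Bhagoji et al. (2019) used optimal transport to show that a linear rule is optimal, in any norm, for two equally likely classes with a shared covariance. See also Pydi and Jog (2020). Dobriban et al. (2020) treated imbalanced two-class models and certain three-class models. For many classes, García Trillos et al. (2022) and Dai et al. (2023) characterized the optimum over randomized classifiers by multimarginal transport and by conflict hypergraphs.

Bubeck et al. (2018) proved statistical-query lower bounds for robust learning. Nakkiran (2019) and Degwekar et al. (2019) gave tasks on which no efficient classifier is robust. Their distributions are built from hard functions and error-correcting codes, whereas ours are specified by means and covariances. As in those works, some of our coordinates reveal the label until the adversary erases them.

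Our reduction passes through translation-invariant constraint problems. Such problems are known to be NEXP-hard (Marathe et al., 1998; Gottesman and Irani, 2009). Aharonov and Irani (2022) point out that a constant relative gap is impossible on lattices of fixed dimension, so our lattice dimension grows. We use standard tools from probabilistically checkable proofs (PCPs), beginning with the arithmetization of Babai et al. (1991), and credit the others where they occur. Our two-class classifier is an instance of the least favorable pairs of Huber and Strassen (1973).

## 3 Proposed Reduction

Two points from different classes *conflict* if they are within distance $2\epsilon$. Robust classification amounts to choosing a heavy set of points without conflicts. The reduction answers three questions.

1. **How can Gaussians have a complicated conflict graph?** Every class is a noisy affine image of the same wide Gaussian $X\in\mathbb R^m$. For selected pairs of classes $a,b$, we let the difference of the means use up the adversary's budget. A point of class $a$ with latent vector $X$ then conflicts with a point of class $b$ only if the latter has latent vector close to $X+s_{ab}$. We are free to choose the integer vectors $s_{ab}$.

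2. **Where does the exponential size come from?** The shifts around a cycle of classes need not sum to zero. The conflict graph therefore unfolds into a periodic graph on $[k]\times\mathbb Z^m$, and the Gaussians spread over exponentially many of its vertices.

3. **Why is there a gap?** We first build a PCP that is invariant under the translations of $\mathbb F_2^m$. We then transfer it to $\mathbb Z^m$ by adding polynomially many constraints that force approximate periodicity. Finally, we amplify the gap while keeping translation invariance.

## 4 Theoretical Results

### A. Basics and definitions

**Definition 1.** Let $D$ be a distribution on $\mathbb R^d\times[k]$ and let $\epsilon>0$. A Borel classifier $h$ is *robustly correct* at $(z,y)$ if $h(z')=y$ whenever $\|z'-z\|_p\le\epsilon$. Its *robust accuracy* is the probability of this event under $D$. The supremum over $h$ is denoted by $\mathrm{Acc}^\star_{p,\epsilon}(D)$.

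**Definition 2.** A *Gaussian model* has $k$ equally likely classes $N(\mu_a,\Sigma_a)$, with rational means and rational positive definite covariances. In a *product model*, the coordinates are independent given the class, and each has an explicitly listed finite distribution with rational data.

We write $|D|$ for the length of the input, including $\epsilon$. Hardness refers to deterministic polynomial-time many-one reductions.

**Fact 1.** No classifier is robustly correct at two conflicting points. Conversely, let $K_1,\dots,K_k$ be compact sets, one per class, with no conflicts. Then some classifier is robustly correct on all of them.

For the first claim, consider the midpoint. For the second, give label $a$ to the $\epsilon$-neighborhood of $K_a$.

### B. The Gaussian model

**Theorem 1.** *Fix an integer $r\ge1$ and a sufficiently small $\zeta>0$. For Gaussian models with $k$ and $d$ part of the input, it is NEXP-complete to distinguish*
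$$\mathrm{Acc}^\star_{p,\epsilon}(D)\ge4^{-r}-\zeta\qquad\text{from}\qquad \mathrm{Acc}^\star_{p,\epsilon}(D)\le4^{-r}2^{-r^2}+\zeta$$
*in each of the following settings:*

1. *$p=\infty$, and all classes have the same covariance;*
2. *$p=2$, and the covariance may depend on the class.*

*In the hard instances, the covariances have polynomial condition number, and a linear classifier has standard error at most $\zeta$.*

**Corollary 1.** *The following hold in both settings of Theorem 1, for every constant $\gamma\in(0,1)$.*

1. *There is $c>0$ such that no deterministic algorithm with running time $2^{|D|^c}$ estimates $\mathrm{Acc}^\star_{p,\epsilon}$ within additive error $0.06$, or within a factor $1/\gamma$.*
2. *Suppose NEXP $\neq$ PSPACE, and let $P$ be a polynomial. On some instance, every ReLU network whose architecture and rational weights fit in $P(|D|)$ bits has robust accuracy below $\gamma\,\mathrm{Acc}^\star_{p,\epsilon}$. On some instance, every such network has robust accuracy below $\mathrm{Acc}^\star_{p,\epsilon}-0.12$.*

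### C. The product model

**Theorem 2.** *There is an absolute constant $\eta>0$ with the following property. For product models with equally likely classes, and with $k$ and $d$ part of the input, it is NEXP-hard to distinguish*
$$\mathrm{Acc}^\star_{\infty,1/2}(D)\ge\tfrac{13}{27}-\eta\qquad\text{from}\qquad\mathrm{Acc}^\star_{\infty,1/2}(D)\le\tfrac{13}{27}-2\eta .$$
*In the hard instances, a linear classifier has zero standard error.*

The graph behind Theorem 2 also gives a Gaussian result with a fixed number of labels.

**Corollary 2.** *It is NEXP-hard to estimate $\mathrm{Acc}^\star_{\infty,\epsilon}$ within $\eta/4$ for three classes with given priors, each a mixture of Gaussians, even if all components have the same covariance.*

**Theorem 3.** *For a product model with two classes and rational priors $\pi_1,\pi_2>0$, one can compute in polynomial time step functions $r_i:\mathbb R\to[0,\infty]$ such that*
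$$h(z)=\begin{cases}1,&\pi_1\prod_{i=1}^d r_i(z_i)>\pi_2,\\2,&\text{otherwise}\end{cases}$$
*attains $\mathrm{Acc}^\star_{\infty,\epsilon}(D)$. Here $0\cdot\infty=0$.*

**Remark 1.** Theorem 3 extends the $\ell_\infty$ result of Shaeiri et al. from their Bernoulli model to all two-class product models. The optimal rule still quantizes each coordinate and then takes a weighted vote.

**Remark 2.** Theorem 1 is not confined to low accuracies. Take $r=1$ and add isolated vertices to the graph of Lemma 4 until they make up 99% of it. The two cases then have optimal robust errors at most $0.75\%+\zeta$ and at least $0.875\%-\zeta$.

## 5 Conclusion and future work

Gaussian classes with a shared covariance, and classes with independent coordinates, have simple Bayes classifiers. With many classes, neither property makes the optimal $\ell_\infty$-robust accuracy approximable in polynomial time. Three questions lie outside our proofs.

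- The shifts $s_{ab}$ rely on correlated coordinates. The isotropic Gaussian model may have a lower complexity.
- We use polynomially many Gaussians, and we do not treat a fixed number of them.
- Randomized classifiers lead to a fractional packing problem, which our reduction does not address.

## References

- Aharonov, Irani (2022). Translationally invariant constraint optimization problems. arXiv:2209.08731.
- Babai, Fortnow, Lund (1991). Non-deterministic exponential time has two-prover interactive protocols. *Comput. Complexity*.
- Ben-Sasson, Goldreich, Harsha, Sudan, Vadhan (2006). Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*
- Ben-Sasson, Sudan, Vadhan, Wigderson (2003). Randomness-efficient low degree tests and short PCPs via epsilon-biased sets. *STOC*.
- Bhagoji, Cullina, Mittal (2019). Lower bounds on adversarial robustness from optimal transport. arXiv:1909.12272.
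- Bubeck, Price, Razenshteyn (2018). Adversarial examples from computational constraints. arXiv:1805.10204.
- Canny (1988). Some algebraic and geometric computations in PSPACE. *STOC*.
- Dai et al. (2023). Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. arXiv:2302.10722.
- Degwekar, Nakkiran, Vaikuntanathan (2019). Computational limitations in robust classification and win-win results. arXiv:1902.01086.
- Dinur, Reingold (2006). Assignment testers: towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.*
- Dobriban, Hassani, Hong, Robey (2020). Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.
- Feige, Goldwasser, Lovász, Safra, Szegedy (1996). Interactive proofs and the hardness of approximating cliques. *J. ACM*.
- García Trillos, Jacobs, Kim (2022). The multimarginal optimal transport formulation of adversarial multiclass classification. arXiv:2204.12676.
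- Gottesman, Irani (2009). The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. *FOCS*.
- Håstad, Wigderson (2003). Simple analysis of graph tests for linearity and PCP. *Random Struct. Algorithms*.
- Huber, Strassen (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.*
- Marathe, Hunt, Stearns, Radhakrishnan (1998). Approximation algorithms for PSPACE-hard hierarchically and periodically specified problems. *SIAM J. Comput.*
- Nakkiran (2019). Adversarial robustness may be at odds with simplicity. arXiv:1901.00532.
- Naor, Naor (1993). Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*
- Pydi, Jog (2020). Adversarial risk via optimal transport and optimal couplings. *ICML*.
- Raz (1998). A parallel repetition theorem. *SIAM J. Comput.*
- Samorodnitsky, Trevisan (2000). A PCP characterization of NP with optimal amortized query complexity. *STOC*.
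- Shaeiri, Nobahari, Rohban (2020). Towards deep learning models resistant to large perturbations. arXiv:2003.13370.

# Appendices

## A Proofs

Fix a language $\mathcal L\in\mathrm{NEXP}$ and an input $w$. "Polynomial" means polynomial in $|w|$, and $\zeta$ is a small rational constant. Distances between strings or functions are relative Hamming distances. A *cube of side $N$* is a translate of $\{1,\dots,N\}^m$.

We use three published results.

**Fact 2** (low-degree test). Let $\mathbb F$ be a finite field of characteristic two. A multiset $S\subseteq\mathbb F^n$ is *$\lambda$-biased* if $|\mathbb E_{s\in S}\chi(s)|\le\lambda$ for every nontrivial additive character $\chi$. Such multisets can be built in time $\mathrm{poly}(n,|\mathbb F|,1/\lambda)$ (Naor and Naor, 1993).

There is an absolute $\alpha>0$ with the following property (Ben-Sasson et al., 2003; restated in the appendix of Ben-Sasson et al., 2006). Suppose that $\Delta\le|\mathbb F|/3$, $n\le\alpha|\mathbb F|/\log|\mathbb F|$, $\lambda\le\alpha/(n\log|\mathbb F|)$ and $\delta\le\alpha$, and that $S$ is $\lambda$-biased. Let $f:\mathbb F^n\to\mathbb F$. Suppose that, for uniform $x\in\mathbb F^n$ and $s\in S$, the function $u\mapsto f(x+us)$ has expected distance at most $\delta$ from the polynomials of degree at most $\Delta$. Then $f$ is within $4\delta$ of a polynomial of total degree at most $n\Delta$.

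**Fact 3** (PCPs of proximity; Ben-Sasson et al., 2006; Dinur and Reingold, 2006). There are $\gamma_0>0$ and a polynomial-time map from Boolean circuits to 3CNF formulas, in the inputs of the circuit and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input is at distance at least $1/16$ from all accepted inputs, then each of its extensions violates at least a $\gamma_0$ fraction of the clauses.

**Fact 4** (Raz, 1998). If a two-player game has value at most $1-\delta$ and at most $7$ answers per question, then its $t$-fold parallel repetition has value at most $2^{-ct}$, where $c>0$ depends only on $\delta$.

### A.1 Periodic formulas

**Definition 3.** A *periodic formula* over an abelian group $\Gamma$ consists of a finite set of *names* and a list of *templates*. Its $\pm1$-valued variables are the pairs $(v,x)$, where $v$ is a name and $x\in\Gamma$. A template is a constraint on a list of *slots* $(v_j,s_j)$, with *shifts* $s_j\in\Gamma$. At *position* $x$, it constrains the variables $(v_j,x+s_j)$.

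In a periodic 3CNF, each template is a clause with three slots, possibly repeated.

**Lemma 1.** *There is an absolute $\delta_1>0$ such that one can compute in polynomial time a periodic 3CNF over $\mathbb F_2^m$ with the following properties. If $w\in\mathcal L$, it is satisfiable. Otherwise, every assignment violates at least a $\delta_1$ fraction of the pairs (template, position).*

*Proof.* **Equations.** An accepting computation on $w$ is a labeling of an exponentially large square grid. Each cell must satisfy a polynomial-time condition on its coordinates, its label and the labels of its neighbors.

Number the rows and columns by a Gray code. The cells become the points $x\in\mathbb F_2^n$, and the neighbors of $x$ are among $x+e_1,\dots,x+e_n$. Append to each label the gate values of a circuit that checks the condition. We obtain polynomially many quadratic polynomials $\Phi_j$ over $\mathbb F_2$ such that $w\in\mathcal L$ if and only if some vector-valued table $A$ satisfies
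$$\Phi_j\big(x,A(x),A(x+e_1),\dots,A(x+e_n)\big)=0\quad\text{for all }j\text{ and all }x\in\{0,1\}^n.\tag{1}$$
We include the equations $A_l(x)^2=A_l(x)$, so every solution over an extension field is Boolean.

Put $\Delta=2n$. Choose $\mathbb F$ of characteristic two with $|\mathbb F|=\Theta(n^3)$, large enough that Fact 2 applies and that $n^2\Delta$ and $3n\Delta$ are below $|\mathbb F|/2$. Choose $S$ as in Fact 2, with $\lambda\le1/4$.

If $A$ solves (1), extend it multilinearly to $\mathbb F^n$. The left side of (1) then has degree at most $\Delta$ and vanishes on $\{0,1\}^n$. Hence it equals $\sum_i(x_i^2-x_i)Q_{ji}(x)$ with $\deg Q_{ji}\le\Delta$. The map $f=(A,Q):\mathbb F^n\to\mathbb F^R$ therefore satisfies an identity
$$\Psi\big(x,f(x),f(x+e_1),\dots,f(x+e_n)\big)=0\quad\text{for all }x\in\mathbb F^n,\tag{2}$$
where $\Psi$ is an explicit vector of polynomials of degree at most three. Conversely, any solution of (2) restricts to a solution of (1).

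**Tests.** Let $\gamma_s(u)=us$ for $s\in S$. Fix distinct $u_0,\dots,u_n\in\mathbb F$ and a curve $\gamma_*$ of degree at most $n$ with $\gamma_*(u_0)=0$ and $\gamma_*(u_i)=e_i$.

Give each $x\in\mathbb F^n$ a label consisting of

- an address $\xi(x)\in\mathbb F^n$ and a value $f(x)\in\mathbb F^R$;
- for each curve $\gamma$, a polynomial map $g_{x,\gamma}:\mathbb F\to\mathbb F^R$, of degree at most $\Delta$ if $\gamma=\gamma_s$ and at most $n\Delta$ if $\gamma=\gamma_*$.

The test of type $(\gamma,u)$ at $x$ reads the labels of $x$ and $x'=x+\gamma(u)$. It checks that
$$\xi(x')=\xi(x)+\gamma(u),\qquad f(x')=g_{x,\gamma}(u),\qquad\Psi\big(\xi(x),g_{x,\gamma_*}(u_0),\dots,g_{x,\gamma_*}(u_n)\big)=0 .$$
As a function of the two labels, the test does not depend on $x$. Choose $u$ uniformly, and let $\gamma$ be $\gamma_*$ with probability $1/2$ and a uniform $\gamma_s$ otherwise.

If $w\in\mathcal L$, all tests pass with $\xi(x)=x$ and $g_{x,\gamma}(u)=f(x+\gamma(u))$.

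Conversely, suppose that at most a $\delta$ fraction of the tests fail, where $\delta$ is a sufficiently small absolute constant. We show that $w\in\mathcal L$.

First, the Cayley graph with generators $us$ has nontrivial eigenvalues at most $\lambda+1/|\mathbb F|\le1/2$. The function $\xi(x)+x$ changes across at most a $2\delta$ fraction of its edges. If its level sets have measures $p_c$, expansion gives $1-\sum p_c^2\le4\delta$. So $\xi(x)=x+x_0$ outside a set of measure $4\delta$, for some $x_0$.

Second, by Fact 2, each function $\langle\omega,f\rangle$ with $\omega\in\mathbb F^R$ is within $8\delta$ of a polynomial $P_\omega$ of degree at most $n\Delta$. Distinct polynomials of this degree are at distance at least $1/2$, so $P_\omega$ is linear in $\omega$. Write $P_\omega=\langle\omega,P\rangle$. Averaging over $\omega$ shows that $f$ is within $16\delta$ of $P$.

Third, $g_{x,\gamma_*}(u)\ne P(x+\gamma_*(u))$ for at most an $18\delta$ fraction of the pairs $(x,u)$. Both sides have degree below $|\mathbb F|/2$ in $u$. Hence they are the same polynomial for all but a $36\delta$ fraction of $x$.

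Thus $\Psi(x+x_0,P(x),P(x+e_1),\dots,P(x+e_n))$ vanishes outside a set of measure $41\delta<1/2$. Its degree is at most $3n\Delta<|\mathbb F|/2$, so it vanishes identically. Then $P(\cdot+x_0)$ solves (2), and $w\in\mathcal L$.

**Clauses.** Encode the labels by an explicit binary linear code of polynomial length and relative distance at least $1/4$. For each test type, apply Fact 3 to the circuit that accepts the pairs of codewords passing that test.

The names are the coordinates of a codeword and the auxiliary variables of each type. In the clauses of type $(\gamma,u)$, the bits of the second codeword have shift $\gamma(u)$, and all other shifts are zero. Repeat lists of clauses so that all types have equally many, up to a factor of two. Since $(\mathbb F^n,+)\cong\mathbb F_2^m$, this is a periodic 3CNF. It is satisfiable if $w\in\mathcal L$.

If $w\notin\mathcal L$, decode the word at each $x$ to a nearest codeword. More than a $\delta$ fraction of the tests fail on the decoded labels. A word is at distance at least $1/8$ from every codeword other than the one it was decoded to. So at each failing test, the pair of words is at distance at least $1/16$ from all accepted pairs. We may take $\delta_1=\gamma_0\delta/2$. ∎

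The next lemma moves to the infinite lattice, where a Gaussian can live. Simply reading the formula over $\mathbb Z^m$ could destroy soundness, because variables that agree modulo 2 would become independent.

**Lemma 2.** *There are absolute $\delta_2,C>0$ such that one can compute in polynomial time a periodic 3CNF over $\mathbb Z^m$, with shifts in $\{-2,\dots,2\}^m$, with the following properties. If $w\in\mathcal L$, it is satisfiable. Otherwise, in every cube of side $N\ge Cm$, every assignment violates at least a $\delta_2$ fraction of the pairs (template, position).*

*Proof.* **A small set of shifts.** We first construct a random vector $t\in\{-1,0,1\}^m$, uniform on a multiset of polynomial size, such that
$$\mathbb E\big[1-\cos2\pi\langle\theta,t\rangle\big]\ge\tfrac1{800}\min(1,\|\theta\|_2^2)\qquad\text{for all }\theta\in[-\tfrac12,\tfrac12]^m.\tag{3}$$
We sample coordinates at geometric rates, in the manner of Naor and Naor (1993).

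Let $J$ be the least positive integer with $2^{-J}m/4\le1/100$. Take 4-wise independent pairs $(l_i,\tau_i)$, $i\in[m]$. Here $\tau_i$ is a uniform sign independent of $l_i$. The level $l_i$ equals $j\in[J]$ with probability $2^{-j}$, and is $0$ otherwise. Take further independent uniform bits $b_1,\dots,b_J$, put $b_0=0$, and set $t_i=\tau_ib_{l_i}$. The sample space has polynomial size.

Let $Y_j=\sum_{i:\,l_i=j}\tau_i\theta_i$. For each $j\in[J]$,
$$\mathbb E_b\cos2\pi\langle\theta,t\rangle\le\prod_{j'=1}^J|\cos\pi Y_{j'}|\le1-\tfrac12\sin^2\pi Y_j .$$
Choose the least $j\ge1$ for which $V=2^{-j}\|\theta\|_2^2\le1/100$. Then $j\le J$ and $V\ge\min(1,\|\theta\|_2^2)/200$. We have $\mathbb EY_j^2=V$ and $\mathbb EY_j^4\le3V^2+V/4$. The inequality $\sin^2y\ge y^2-y^4/3$ gives
$$\mathbb E\sin^2\pi Y_j\ge\pi^2V\big(1-\pi^2V-\pi^2/12\big)\ge V/2,$$
which proves (3).

Now let $z\in\{-1,0,1\}^m$ be any random vector with $\mathbb Ez_iz_{i'}=0$ for $i\ne i'$. Then
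$$\mathbb E[1-\cos2\pi\langle\theta,z\rangle]\le\min(2,2\pi^2\|\theta\|_2^2)\le20\min(1,\|\theta\|_2^2).$$
By (3) and Plancherel's theorem, every finitely supported $F:\mathbb Z^m\to\mathbb R$ satisfies
$$\mathbb E\|F(\cdot+2z)-F\|_2^2\le16000\,\mathbb E\|F(\cdot+2t)-F\|_2^2 .$$
Apply this to $F=\mathbf 1_Q\,\Lambda(v,\cdot)$, where $\Lambda$ is an assignment, $v$ is a name and $Q$ is a cube of side $N$. For $x$ uniform in $Q$, we obtain
$$\Pr[\Lambda(v,x)\ne\Lambda(v,x+2z)]\le16000\Pr[\Lambda(v,x)\ne\Lambda(v,x+2t)]+O(m/N).\tag{4}$$

**The formula.** Regard the shifts of Lemma 1 as vectors in $\{0,1\}^m$, and write $\circ$ for the coordinatewise product. The new list of templates has two halves of equal size.

- For each old template and each $\sigma$ in a polynomial-size family of pairwise independent uniform sign vectors, take the same clause with shifts $\sigma\circ s_j$.
- For each old template, each of its slots $j$ and each $t$, take the two clauses expressing $\Lambda(v_j,x)=\Lambda(v_j,x+2t)$.

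A satisfying assignment over $\mathbb F_2^m$ extends periodically to a satisfying assignment of this formula.

**Soundness.** Let $w\notin\mathcal L$, and suppose that $\Lambda$ violates a $\delta$ fraction of the pairs in $Q$. For $a\in\mathbb Z^m$, the restriction of $\Lambda$ to $a+\{0,1\}^m$ defines an assignment $\Lambda_a$ over $\mathbb F_2^m$, by reduction modulo 2.

Choose $a\in Q$ and $\iota\in\{0,1\}^m$ uniformly. Put $x=a+\iota$ and $\rho_i=(-1)^{\iota_i}$. Given $a$, the position $x\bmod2$ is uniform. At this position, slot $j$ of an old template reads the value $\Lambda(v_j,x+\rho\circ s_j)$ from $\Lambda_a$. By Lemma 1, a random old template is violated with probability at least $\delta_1$.

The pair $(x,\rho)$ is within total variation distance $m/N$ of a uniform point of $Q$ and an independent uniform sign vector. Comparing with the first half of the templates gives, for such independent $x$ and $\rho$,
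$$\delta_1\le\frac mN+2\delta+\sum_{j=1}^3\Pr\big[\Lambda(v_j,x+\rho\circ s_j)\ne\Lambda(v_j,x+\sigma\circ s_j)\big].$$
The two points in the last term differ by $2z$, where $z=(\rho-\sigma)\circ s_j/2$. This $z$ satisfies the hypothesis of (4), and replacing $x+\sigma\circ s_j$ by $x$ costs at most $m/N$. By (4) and the second half of the templates, the sum is $O(\delta+m/N)$. Hence $\delta_1=O(\delta+m/N)$, which proves the lemma. ∎

A *view* of a template is a choice of values for its slots. The next lemma uses the test of Samorodnitsky and Trevisan (2000), with the analysis of Håstad and Wigderson (2003). We include the argument to verify that translation invariance survives.

**Lemma 3.** *Fix $r$ and $\zeta$. One can compute in polynomial time a polynomially bounded $N$ and a periodic formula over an integer lattice, with all entries of its shifts in $\{-2,\dots,2\}$. Each template has $q=2r+r^2$ slots and exactly $4^r$ accepting views. Moreover:*

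- *if $w\in\mathcal L$, some assignment satisfies at least a $1-\zeta$ fraction of the templates at every position;*
- *otherwise, in every cube of side $N$, every assignment satisfies at most a $2^{-r^2}+\zeta$ fraction of the pairs.*

*Proof.* Read the formula of Lemma 2 on the torus $\mathbb Z_N^m$, where $N$ is a large constant multiple of $m$. Assignments on the torus lift to $\mathbb Z^m$, so its soundness is unchanged.

Consider the following game. One player receives a random pair (template, position) and returns a satisfying assignment to its variables. The other receives the variable in a random slot and returns a value. They win if they agree. If $w\notin\mathcal L$, the value is at most $1-\delta_2/3$. Put $\rho=\zeta/(2r^2)$. By Fact 4, a constant number $t$ of repetitions reduces the value to at most $\rho\zeta^2/4$.

In the repeated game, the second player's question is $U=(\vec v,y)$, where $y$ is uniform in $\mathbb Z_N^{mt}$ and independent of $\vec v$. The first player's question is $W=(\vec c,y-\vec s)$. The conditional law of $(\vec c,\vec s)$ does not depend on $y$. Neither does the map $\pi$ that sends an answer to $W$ to the consistent answer to $U$.

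For each question, introduce a table indexed by the $\pm1$-valued functions on its answers. Call these tables $A_U$ and $B_W$. We make them odd by storing one variable for each pair $\{g,-g\}$.

Choose $U$, and then choose $W_1,\dots,W_r$ independently given $U$, with maps $\pi_1,\dots,\pi_r$. Choose uniform functions $f_1,\dots,f_r$ on the answers to $U$, and a uniform function $g_j$ on the answers to each $W_j$. Choose noise functions $\nu_{ij}$ on the answers to $W_j$, with independent values that equal $-1$ with probability $\rho$. Accept if
$$T_{ij}:=A_U(f_i)\,B_{W_j}(g_j)\,B_{W_j}\big((f_i\circ\pi_j)\,g_j\,\nu_{ij}\big)=1\qquad\text{for all }i,j\in[r].$$
Here $\circ$ denotes composition.

The choices other than $y$ specify a template, and $y$ is its position. There are polynomially many templates, with shifts $0$ and $-\vec s$. Each has $q$ slots and $4^r$ accepting views. The same templates make sense over $\mathbb Z^{mt}$.

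If $w\in\mathcal L$, let each table evaluate its argument at the answer given by a satisfying assignment. At every position, the test fails with probability at most $r^2\rho=\zeta/2$.

Let $w\notin\mathcal L$, and work on the torus. The acceptance probability is
$$2^{-r^2}\sum_{E\subseteq[r]^2}\mathbb E\prod_{(i,j)\in E}T_{ij}.$$
Fix a nonempty $E$. By symmetry, assume that $(1,1)\in E$. Let $\omega$ consist of the $f_i$ with $i\ge2$ and all choices with index $j\ge2$. Given $U$, it is independent of $W_1$. The product has the form
$$A'(f_1)\,B'(g_1)\,B_{W_1}\big((f_1\circ\pi_1)g_1\nu_{11}\big),$$
where the $\pm1$-valued function $A'$ is determined by $(U,\omega)$, and $B'$ does not involve $f_1$ or $\nu_{11}$. Its average over $f_1,g_1,\nu_{11}$ is
$$\sum_\beta\widehat{A'}(\beta^\pi)\,\widehat{B'}(\beta)\,\widehat{B_{W_1}}(\beta)\,(1-2\rho)^{|\beta|}.$$
Here $\beta^\pi$ is the set of answers that have an odd number of $\pi_1$-preimages in $\beta$. Since $B_{W_1}$ is odd, only sets $\beta$ of odd size contribute, and for these $\beta^\pi\neq\emptyset$. Cauchy–Schwarz and $(1-2\rho)^{2|\beta|}\le1/(4\rho|\beta|)$ give
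$$\Big(\mathbb E\prod_{E}T_{ij}\Big)^2\le\frac1{4\rho}\,\mathbb E\sum_{|\beta|\text{ odd}}\frac{\widehat{A'}(\beta^\pi)^2\,\widehat{B_{W_1}}(\beta)^2}{|\beta|}.$$

The last expectation is at most the value of the repeated game. Indeed, the first player can sample $\beta$ with probability $\widehat{B_W}(\beta)^2$ and return a random element. The second can sample $\omega$, then a set according to $\widehat{A'}^2$, and return a random element. If that set is $\beta^\pi$, they agree with probability at least $1/|\beta|$. So the test accepts with probability at most $2^{-r^2}+\zeta/4$.

An assignment over $\mathbb Z^{mt}$, restricted to a cube of side $N$, defines an assignment on the torus. The outcomes agree except at an $O(mt/N)$ fraction of the positions, which we make at most $\zeta/4$. Finally, round the distribution of templates to a uniform list of polynomial length, with total variation error at most $\zeta/4$. ∎

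### A.2 Periodic graphs

**Definition 4.** A *periodic graph* is a simple graph $H$ on $[k]$ with shifts $s_{ab}=-s_{ba}\in\{-4,\dots,4\}^m$ on its edges. Its *lift* has vertex set $[k]\times\mathbb Z^m$ and joins $(a,x)$ to $(b,x+s_{ab})$. The *density* of a vertex set $I$ in a cube $Q$ is $|I\cap([k]\times Q)|/(k|Q|)$.

For a given $N$, we call $H$ *$c$-rich* if some independent set of the lift has density at least $c$ in every cube of side $N$. We call it *$c$-poor* if every independent set has density at most $c$ in every such cube.

**Lemma 4.** *Fix $r$ and $\zeta$. One can compute in polynomial time a periodic graph and a polynomially bounded $N$ such that the graph is $(4^{-r}-\zeta)$-rich if $w\in\mathcal L$, and $(4^{-r}2^{-r^2}+2\zeta)$-poor otherwise.*

*Proof.* We start from Lemma 3 and follow Feige et al. (1996). Let $a,b$ range over the pairs (template, accepting view). Let $S_{ab}$ be the set of $s$ such that $a$ at position $0$ and $b$ at position $s$ give opposite values to some variable. Then $S_{ba}=-S_{ab}$ and $|S_{ab}|\le q^2$, and all entries lie in $\{-4,\dots,4\}$.

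Call a set of pairs $(a,x)$ *consistent* if it contains no $(a,x)$ and $(b,x+s)$ with $s\in S_{ab}$. This includes the case $a=b$, $s=0$. A consistent set agrees with one global assignment, so it contains at most one view of each template at each position. If $w\notin\mathcal L$, its density is therefore at most $4^{-r}(2^{-r^2}+\zeta)$. If $w\in\mathcal L$, the accepting views of the good assignment form a consistent set of density at least $4^{-r}(1-\zeta)$.

It remains to remove loops and multiple shifts. Fix a prime $P>q^2$ and a constant $e$ with $\zeta P^{e/2}>3P$. The vertices of $H$ are the pairs $(a,y)$ with $y\in\mathbb F_P^e$, ordered lexicographically. For $a\le b$ with $S_{ab}\ne\emptyset$, fix a surjection $\varphi_{ab}:\mathbb F_P\to S_{ab}$. Join $(a,y)$ to every later $(b,y')$, with shift $\varphi_{ab}(\langle y,y'\rangle)$.

Taking all $P^e$ copies of each member of a consistent set gives an independent set of the same density. This proves richness.

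Conversely, let $I$ be independent in the lift. Call $(a,x)$ *heavy* if $I$ contains at least a $\zeta$ fraction of its copies. It suffices to show that the heavy pairs form a consistent set.

Suppose that $(a,x)$ and $(b,x+s)$ are heavy, with $s\in S_{ab}$. Split their two sets of copies in $I$ at their medians. This gives subsets $Y,Y'\subseteq\mathbb F_P^e$ of density at least $\zeta/3$ such that the vertices of one all precede those of the other. By symmetry, let $Y$ come first. For every nontrivial character $\chi$ of $\mathbb F_P$, Cauchy–Schwarz gives
$$\big|\mathbb E_{y\in Y,\,y'\in Y'}\,\chi(\langle y,y'\rangle)\big|\le\frac{P^{e/2}}{\sqrt{|Y||Y'|}}<\frac1P .$$
So $\langle y,y'\rangle$ takes every value in $\mathbb F_P$. Some pair is then joined with shift $s$, which contradicts independence. ∎

### A.3 The Gaussian model

**Lemma 5.** *Given a periodic graph $H$ and $N$ in unary, one can compute in polynomial time a Gaussian model and a radius $\epsilon$, in either setting of Theorem 1, such that for every $c$:*

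- *if $H$ is $c$-rich, then $\mathrm{Acc}^\star\ge c-6\zeta$;*
- *if $H$ is $c$-poor, then $\mathrm{Acc}^\star\le c+6\zeta$.*

*The condition numbers are polynomial, and a linear classifier has standard error at most $5\zeta$. Both accuracy bounds remain valid if classes are merged according to a proper coloring of $H$.*

*Proof.* Class $a$ will be the law of $F_a(X)+\tau G$, where $F_a:\mathbb R^m\to\mathbb R^d$ is affine, and $X\sim N(0,\sigma^2I_m)$ and $G\sim N(0,I_d)$ are independent. Put $\sigma=\lceil mN/\zeta\rceil$ and $\beta=\zeta/m$. Translating $X$ by any point of $Q=\{1,\dots,N\}^m$ changes its law by at most $\zeta$ in total variation.

Call $(X,G)$ *good* if $\|X\|_2,\|G\|_2\le B$ and every $X_i$ is at distance at least $\beta$ from $\mathbb Z$. A polynomial $B$ makes the norm bounds fail with probability at most $\zeta$. Each coordinate of $X$ is too close to $\mathbb Z$ with probability at most $4\beta$. So $(X,G)$ is good with probability at least $1-5\zeta$.

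We will arrange two properties, for all $a\ne b$ and all good $(X,G)$ and $(Y,G')$. They concern the points $F_a(X)+\tau G$ and $F_b(Y)+\tau G'$.

1. If $ab$ is an edge, $Y=X+s_{ab}$ and $G'=G$, then the points conflict.
2. If the points conflict, then $ab$ is an edge and $\|Y-X-s_{ab}\|_\infty\le\beta$.

In the second case, $\lfloor Y\rfloor=\lfloor X\rfloor+s_{ab}$, because both vectors stay at distance at least $\beta$ from the integers in every coordinate.

**The properties imply the bounds.** Suppose that $I$ witnesses $c$-richness. Let $K_a$ consist of the points $F_a(X)+\tau G$ with $(X,G)$ good and $(a,\lfloor X\rfloor)\in I$. These sets are compact, and by property 2 they have no conflicts.

If we replace $X$ by $X+x$, with $x$ uniform in $Q$, then given $X$ the floor is uniform in a cube of side $N$. Hence $(a,\lfloor X\rfloor)\in I$ with probability at least $c-\zeta$, for uniform $a$. Fact 1 gives accuracy at least $c-6\zeta$.

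Now suppose that $H$ is $c$-poor, and let $h$ be any classifier. For fixed $(X,G)$, let $I_{X,G}$ be the set of $(a,x)$ such that $(X+x,G)$ is good and $h$ is robustly correct at $(F_a(X+x)+\tau G,\,a)$. By property 1 and Fact 1, this set is independent. So its density in $Q$ is at most $c$. Averaging over $(X,G)$ and undoing the translation bounds the robust accuracy of $h$ by $c+6\zeta$.

Both arguments survive the merging of color classes, because adjacent vertices keep different labels.

**Construction for $\ell_\infty$.** Take $\epsilon=10$ and $\tau=\beta/(2B)$. The vector $F_a(X)$ has two kinds of coordinates.

- For each $b\in[k]$, a *selector* coordinate equals $0$ if $a=b$, equals $11$ if $ab$ is an edge, and equals $22$ otherwise.
- For each ordered edge $(b,b')$ and each $i\in[m]$, a coordinate equals $X_i-10$ if $a=b$, equals $X_i+10-s_{bb',i}$ if $a=b'$, and equals $X_i$ otherwise.

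The linear part of $F_a$ does not depend on $a$, so the covariance is shared.

For property 1, the coordinates of the ordered edges $(a,b)$ and $(b,a)$ differ by exactly $20$. Selectors differ by at most $11$. In any other coordinate, at most one of the two classes has a nonzero offset, so the difference is at most $4+14$.

For property 2, the noise changes each difference by at most $\beta$. If $ab$ is not an edge, selector $a$ differs by at least $22-\beta>20$. If it is an edge, the coordinates of $(a,b)$ give $Y_i-X_i\le s_{ab,i}+\beta$. Those of $(b,a)$ give $Y_i-X_i\ge s_{ab,i}-\beta$.

On good points, the smallest selector identifies the class.

**Construction for $\ell_2$.** Put $s_{ab}=0$ when $ab$ is not an edge. For $a\neq b$, let $d_{ab}=\|s_{ab}\|_2^2$ if $ab$ is an edge, and $d_{ab}=1$ otherwise. Choose sets $U_a$ of equal size with $|U_a\cap U_b|=2(16m-d_{ab})$. This can be done by using separate elements for each pair and padding with private elements. The vectors $u_a=\frac12\mathbf 1_{U_a}$ satisfy $\|u_a-u_b\|_2^2=K+d_{ab}$ for a common $K$. Define
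$$F_a(X)=\Big(X,\ \ Re_a-\frac1R\sum_{b=1}^k\langle s_{ab},X\rangle e_b,\ \ u_a\Big).$$

The middle block of $F_a(X)-F_b(Y)$ is $R(e_a-e_b)+\xi$, where
$$\xi_a=-\langle s_{ab},Y\rangle/R,\qquad\xi_b=-\langle s_{ab},X\rangle/R,\qquad\|\xi\|_2^2\le64kmB^2/R^2 .$$
Its squared norm is $2R^2+2\langle s_{ab},X-Y\rangle+\|\xi\|_2^2$. So the squared distance between the two noisy points is
$$2R^2+K+\|Y-X-s_{ab}\|_2^2+\mathbf 1[ab\text{ is not an edge}]+\mathrm{err},$$
where $\mathrm{err}$ collects $\|\xi\|_2^2$ and the effect of the noise. Taking first $R$ and then $1/\tau$ polynomially large gives $|\mathrm{err}|\le\beta^2/3$ on good points. Choose a rational $\epsilon$ with
$$\beta^2/3\le(2\epsilon)^2-2R^2-K\le2\beta^2/3 .$$
Both properties follow. On good points, the largest coordinate of the middle block identifies the class.

In both constructions, the covariances have the form $\sigma^2M_aM_a^\top+\tau^2I$. Their eigenvalues lie between $\tau^2$ and a polynomial. ∎

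**Proof of Theorem 1.** Lemmas 4 and 5 give hardness, after rescaling $\zeta$.

For membership in NEXP, let $g>0$ be the gap between the two thresholds. Choose $\kappa=2^{-\mathrm{poly}(|D|)}$ so that dilation by $1+\kappa$ changes each class by at most $g/8$ in total variation. This is possible because the covariances are rational and positive definite. In a yes-instance, dilating a nearly optimal classifier gives a classifier $h$ whose accuracy at radius $(1+\kappa)\epsilon$ is within $g/4$ of the upper threshold, or above it.

Cover a box containing all but $g/4$ of the mass by exponentially many grid cells of diameter at most $\kappa\epsilon$. Suppose that $h$ is robustly correct for class $a$, at the larger radius, at some point of a cell. Then it is robustly correct for class $a$, at radius $\epsilon$, throughout that cell.

The verifier guesses this set of pairs (cell, class). It checks that there are no conflicts and integrates their total mass to within $g/8$, in exponential time. It accepts if the result exceeds the lower threshold by more than $g/4$. Yes-instances are accepted, and Fact 1 shows that no-instances are not. ∎

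**Proof of Corollary 1.** For the additive statements, take $r=1$. For the multiplicative ones, take $2^{-r^2}<\gamma^2/2$. In each case, choose $\zeta$ small enough.

An estimator as in part 1 decides the gap problem. The deterministic time hierarchy theorem gives a language in NEXP that cannot be decided in time $O(2^{|w|})$. Its reduction has polynomial length, and this yields the constant $c$.

For part 2, it suffices to estimate the robust accuracy of a given network to within $\zeta$ in polynomial space. If small networks always came as close to the optimum as part 2 denies, enumerating them would then decide the gap problem in PSPACE.

For a fixed class, the points at which the network is not robustly correct form a union of $2^{\mathrm{poly}}$ convex sets. There is one set for each activation pattern and wrong label, namely the sum of a convex region and the perturbation ball. In a grid with $L$ cells per side, the boundary of a convex set meets at most a $\mathrm{poly}(d)/L$ fraction of the cells. The Gaussian densities and their gradients are bounded by $2^{\mathrm{poly}}$. So a Riemann sum on a box of side $2^{\mathrm{poly}}$, with a sufficiently large $L=2^{\mathrm{poly}}$, has error at most $\zeta$.

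Failure of robustness at a grid point is an existential sentence over the reals. Such sentences are decidable in polynomial space (Canny, 1988). ∎

### A.4 The product model

**Proof of Theorem 2.** We turn the formula of Lemma 2 into a periodic graph $H$, using the usual clause triangles and edge subdivisions.

For each slot of each template, with shift $s$, create a path with vertices $0,\dots,8$. Give vertex $l\le7$ the offset $p_l=\lfloor3ls/7\rfloor\in\mathbb Z^m$, and put $p_8=p_7=3s$. Consecutive offsets differ by at most one in each coordinate. Join the three vertices numbered $0$ of a template in a triangle. Vertex $8$ represents the literal of its slot, and vertex $7$ represents the negation. Join any two vertices that represent opposite literals of the same name.

For a vertex $a$, let $\kappa(a)\in\{0,1,2\}^m$ be its offset modulo 3. Place the lifted vertex $(a,x)$ at the point $\kappa(a)+3x$. Two lifted vertices are declared adjacent if their base vertices are adjacent and their points are within $\ell_\infty$ distance one. Every integer point has exactly one point of each coset of $3\mathbb Z^m$ within this distance. So this rule defines shifts $s_{ab}\in\{-1,0,1\}^m$.

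For a template and a position $x$, consider its 27 lifted vertices at the points $3x+p_l$. They form three paths and a triangle, which we call a *gadget*. The gadgets partition the lift. In any cube of side $N$, the density of a set is within $2m/N$ of its average density in the gadgets at those positions.

Given an independent set, choose an assignment that makes all literals represented in it true. A path contains at most four vertices of the set, unless it contains exactly $0,2,4,6,8$. The triangle allows this for at most one path of a gadget, and then the clause is satisfied. So a gadget contributes at most $13$, and at most $12$ if its clause is violated.

Conversely, given a satisfying assignment, select every lifted vertex that represents a true literal. In each gadget, add $0,2,4,6$ on one path whose literal is true, and add $1,3,5$ on the other two. This is an independent set with $13$ vertices in every gadget.

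Put $\eta=\delta_2/81$ and take $N\ge\max(Cm,2m/\eta)$. Then $H$ is $(13/27-\eta)$-rich if $w\in\mathcal L$, and $(13/27-2\eta)$-poor otherwise.

Let class $a$ have the $m$ coordinates $\kappa(a)+3x$, with $x$ uniform in $Q=\{1,\dots,N\}^m$. Add a constant selector coordinate for each vertex $b$. It equals $0$ if $a=b$, equals $1$ if $ab$ is an edge, and equals $2$ otherwise. This is a product model, and the smallest selector identifies the class. At $\epsilon=1/2$, two points conflict exactly when the corresponding lifted vertices are adjacent. By Fact 1, $\mathrm{Acc}^\star_{\infty,1/2}$ is the largest density of an independent set in $Q$. ∎

**Proof of Corollary 2.** The graph just constructed is 3-colorable. Color each triangle with three colors, color the literal vertices by their signs, and extend along the paths. Apply Lemma 5 with $\zeta=\eta/30$ and merge the classes of each color. The remaining gap is $\eta-12\zeta>\eta/2$. ∎

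**Proof of Theorem 3.** Fix a coordinate, and let $P$ and $Q$ be its laws in the two classes. Join $a\in\mathrm{supp}\,P$ to $b\in\mathrm{supp}\,Q$ if $|a-b|\le2\epsilon$.

Choose a nonempty $A\subseteq\mathrm{supp}\,P$ that maximizes $\rho=P(A)/Q(B)\in(0,\infty]$, where $B$ is the neighborhood of $A$. Call $(A,B)$ a *block*, and give all its members the score $\rho$. Delete the block and repeat until $\mathrm{supp}\,P$ is exhausted. Give the remaining points of $\mathrm{supp}\,Q$ the score $0$. For a trial value of $\rho$, maximizing $P(A)-\rho Q(B)$ is a minimum-cut problem, so binary search finds each block in polynomial time.

The scores have two properties.

1. If $a$ and $b$ are adjacent, then $\rho(a)\le\rho(b)$. Indeed, $b$ is deleted no later than $a$. Successive scores do not increase, since otherwise the union of two successive blocks would have had a larger ratio.
2. In a block of finite score, $P(\cdot\mid A)$ and $Q(\cdot\mid B)$ have a coupling supported on adjacent pairs. Indeed, maximality of the ratio is exactly Hall's condition.

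Write $\rho_i$ and $P_i$ for these objects in coordinate $i$. Define
$$r_i(z)=\max\{\rho_i(a):a\in\mathrm{supp}\,P_i,\ |a-z|\le\epsilon\},$$
with $\max\emptyset=0$.

If $z$ is within $\epsilon$ of a point $x$ of class 1, then $r_i(z_i)\ge\rho_i(x_i)>0$. If $z$ is within $\epsilon$ of a point $y$ of class 2, then property 1 gives $r_i(z_i)\le\rho_i(y_i)<\infty$. So $h$ is robustly correct at every $x$ with $\pi_1\prod_i\rho_i(x_i)>\pi_2$, and at every $y$ with $\pi_1\prod_i\rho_i(y_i)\le\pi_2$. In particular, it is robustly correct at every data point that has a coordinate of score $0$ or $\infty$.

The other data points split into cells, each obtained by choosing a block $(A_i,B_i)$ of finite score in every coordinate. The two classes have masses $\pi_1\prod_iP_i(A_i)$ and $\pi_2\prod_iQ_i(B_i)$ in such a cell. Their ratio is $\pi_1\prod_i\rho_i/\pi_2$, so $h$ is robustly correct on the whole of the heavier class.

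The product of the couplings from property 2 is supported on conflicting pairs. Hence, for any classifier, the robustly correct fractions of the two classes in the cell sum to at most one. No classifier collects more than the heavier mass in any cell, and so $h$ is optimal. ∎
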